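# Hereditarily ordered minimum cuts of affine parametric networks in almost-linear time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study networks with $m$ arcs whose capacities are affine functions of one parameter. Suppose that the minimum cuts admit a totally ordered selection, not necessarily monotone, and that this remains true when connected sets of nodes are merged into the source and the sink. We show that, for polynomially bounded integer data, minimum cuts for all values of the parameter can then be found with $O(\log m)$ minimum cost flow computations, and hence in deterministic time $m^{1+o(1)}$. The hypothesis holds whenever the cuts stay ordered under the addition of nonnegative constants to the capacities. In particular, it holds for the affine members of all the classes of Brumelle, Granot and Liu [Discrete Optim. 2 (2005) 123–134]. If the ordering is assumed only for the given network, then time $O(m^{2-\varepsilon})$ is impossible under the Strong Exponential Time Hypothesis.

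*MSC:* 90C31; 90C27; 90C35; 68Q25

*Keywords:* Parametric minimum cut; Ordered optimal solutions; Submodular function; Minimum cost flow

## 1. Introduction

This paper asks when the minimum cuts of a parametric network, if they are nested, can all be computed for about the price of one. Gallo, Grigoriadis and Tarjan (GGT) [11] showed that this is so when capacities increase on arcs leaving the source, decrease on arcs entering the sink, and are otherwise constant. McCormick [14] and Granot, McCormick, Queyranne and Tardella [12] extended the model. In [12], nestedness is called the *Structural Property*, and solvability in the time of one minimum cut is called the *Algorithmic Property*. Tarjan et al. [16] and, more generally, Axiotis et al. [4] reduced problems of GGT type to maximum flow with polylogarithmic overhead. With the flow algorithms of [6,8], the affine GGT problem with polynomially bounded data takes almost-linear time. For recent practical work, see [5].

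These reductions depend on the cut moving monotonically with the parameter. Arai, Ueno and Kajitani (AUK) [3] found a model in which the cuts are nested but not monotone, and solved it in the time of two maximum flows. Brumelle, Granot and Liu (BGL) [7] then characterized the patterns of variable arcs, and of directions of change, that guarantee a totally ordered selection. In their classes the cut can reverse direction arbitrarily often, and they gave no algorithm. The best general method that we know for these classes, with affine capacities, is that of Eisner and Severance [9]. It uses $O(n)$ maximum flows on a network with $n$ nodes and $m$ arcs, and so takes time $nm^{1+o(1)}$.

We show that monotonicity is not needed. Let the capacities be affine, with integer end values at most $U$. Suppose that the ordering is *hereditary*, in the sense that it survives the merging of connected sets of nodes into the source and the sink. Then $O(\log(mU))$ minimum cost flow computations find all breakpoints of the minimum cut value, together with a totally ordered selection of minimum cuts (Theorem 9). Thus every nestedness theorem that permits adding nonnegative constants to the capacities comes with an almost-linear time algorithm for its affine instances with polynomially bounded data. The algorithm is the same in all cases, and it does not need to know why the cuts are nested.

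Heredity cannot simply be dropped. Under the Strong Exponential Time Hypothesis (SETH), the Structural Property alone does not permit time $O(m^{2-\varepsilon})$ for any $\varepsilon>0$ (Theorem 10). Under that weaker promise, the Eisner–Severance method is essentially optimal on sparse networks.

The difficulty is that one minimum cut splits the network in two, but without monotonicity it does not reveal which side is relevant to any other parameter value. We instead optimize over a whole chain of cuts, whose members are evaluated alternately at the two ends of the parameter range. These members need not be minimum cuts for any value of the parameter. Nevertheless, every value has a minimum cut comparable with all of them, and between consecutive members a weak form of monotonicity is restored. This holds in any finite lattice. As in the monotone selection theorems of Topkis [17] and Milgrom and Shannon [15], the hypothesis concerns a whole family of constraint sets, which for us are the intervals.

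Section 2 proves the lattice results. Section 3 shows that, in a network, an optimal alternating chain can be obtained from a minimum cost flow. Section 4 contains the main theorem, the lower bound and some special cases.

## 2. The alternating chain theorem

Let $(\mathscr L,\preceq)$ be a finite lattice, not necessarily distributive. An *interval* is a set $[a,b]=\{x: a\preceq x\preceq b\}$ with $a\preceq b$. Let $f_0$ and $f_1$ be *submodular* on $\mathscr L$, that is, each satisfies $f(x\wedge y)+f(x\vee y)\le f(x)+f(y)$. Put
$$f_\lambda=(1-\lambda)f_0+\lambda f_1,\qquad 0\le\lambda\le1 .$$
Each $f_\lambda$ is submodular, so its minimizers on an interval form a sublattice.

Write $x\sim y$ if $f_\lambda(x)=f_\lambda(y)$ for all $\lambda$. A value $\lambda$ is *regular* if $f_\lambda(x)=f_\lambda(y)$ implies $x\sim y$, and is *critical* otherwise. There are finitely many critical values. Throughout this section we assume that $0$ and $1$ are regular and that the following condition holds.

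**Condition H1.** *For every interval $K$ and all $\lambda,\mu\in[0,1]$, some minimizer of $f_\lambda$ on $K$ is comparable with some minimizer of $f_\mu$ on $K$.*

We first show that, at regular values, this yields Condition I of BGL on every interval.

**Lemma 1.** *Let $\lambda$ and $\mu$ be regular, and let $x$ and $y$ minimize $f_\lambda$ and $f_\mu$, respectively, on an interval. Then either $x\wedge y\sim x$ and $x\vee y\sim y$, or $x\wedge y\sim y$ and $x\vee y\sim x$.*

**Proof.** Let $x'$ and $y'$ be the least minimizers of $f_\lambda$ and $f_\mu$ on $[x\wedge y,x\vee y]$. Since $x'\preceq x$ and $y'\preceq y$, we have $x'\wedge y'=x\wedge y$. On $[x\wedge y,x'\vee y']$, Condition H1 gives comparable minimizers $x''$ and $y''$, and necessarily $x''\succeq x'$ and $y''\succeq y'$.

By symmetry, assume $x''\preceq y''$. Then $y''=x'\vee y'$, so $x'\vee y'\sim y'$. Submodularity gives $f_\lambda(x\wedge y)\le f_\lambda(x')=f_\lambda(x)$, so $x\wedge y\sim x$. A second use of submodularity gives $f_\mu(x\vee y)\le f_\mu(y)$, so $x\vee y\sim y$. □

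For a submodular $f$, say that $z$ *blocks* $x$ if $z$ minimizes $f$ on $[z,z\vee x]$ and $f(z)<f(z\vee x)$. In that case the inequality $f(y\wedge z)\le f(y)+f(z)-f(y\vee z)$ shows that
$$f(y\wedge z)\le f(y)\quad\text{for all } y\preceq z\vee x,\quad\text{strictly if also } y\succeq x. \tag{1}$$

**Lemma 2.** *Let $0<\tau<\lambda\le1$, with $\lambda$ regular. Suppose that $z$ blocks $x$ for $f_0$, put $o=x\wedge z$, and suppose that $x$ minimizes $f_\lambda$ on $[o,z\vee x]$.*

(i) *For all $q\in[o,z]$, we have $f_0(q)\ge f_0(o)$.*

(ii) *If $o\preceq p\preceq q\preceq z$, then $\tau f_1(p)+(1-\tau)f_0(q)\ge f_\tau(o)$. Equality implies $f_1(p)=f_1(o)$.*

**Proof.** (i) By (1), $f_0$ has a minimizer $y$ on $[o,z\vee x]$ with $y\preceq z$. By Lemma 1, either $y\vee x$ or $y\wedge x$ is also a minimizer. The strict case of (1) excludes the first, and the second equals $o$.

(ii) By (1), $f_0(o)<f_0(x)$, whereas $f_\lambda(o)\ge f_\lambda(x)$. The latter inequality is strict because $\lambda$ is regular. The difference is affine in the parameter, so $f_1(o)>f_1(x)$. Every $r\in[o,z]$ satisfies $r\wedge x=o$, and hence submodularity gives
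$$f_1(r\vee x)<f_1(r)\qquad\text{for all } r\in[o,z]. \tag{2}$$

It suffices to consider a pair $(p,q)$ that minimizes the left-hand side in (ii). Then $q$ minimizes $f_0$ on $[p,z]$. By (1), it also does so on $[p,z\vee x]$, and therefore on $J=[p,q\vee x]$.

Let $y$ minimize $f_1$ on $J$. By Lemma 1, so does $y\wedge q$ or $y\vee q$, and (2) excludes $y\wedge q$. We may thus assume $y\succeq q$, so that $y\vee x=q\vee x$. Put $x'=y\wedge x$. Then $p\wedge x'=o$ and $p\vee x'\in J$. Using submodularity, the optimality of $y$, and submodularity again,
$$f_1(p)-f_1(o)\ \ge\ f_1(p\vee x')-f_1(x')\ \ge\ f_1(y)-f_1(y\wedge x)\ \ge\ f_1(q\vee x)-f_1(x). \tag{3}$$
Since $q\wedge x=o$, we also have
$$f_0(q)-f_0(o)\ \ge\ f_0(q\vee x)-f_0(x). \tag{4}$$

Consider the affine function
$$\phi(\nu)=(1-\nu)\,[f_0(q)-f_0(o)]+\nu\,[f_1(p)-f_1(o)].$$
By (i), $\phi(0)\ge0$. By (3) and (4), $\phi(\lambda)\ge f_\lambda(q\vee x)-f_\lambda(x)\ge0$. Hence $\phi(\tau)\ge0$, which is the required inequality. If $\phi(\tau)=0$, then $\phi$ vanishes identically, and $\phi(1)=0$ gives $f_1(p)=f_1(o)$. □

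**Definition 3.** Let $K$ be an interval and let $\tau\in(0,1)$ be regular. Fix an integer $k$ larger than the size of every totally ordered subset of $K$. Put $g_i=(1-\tau)f_0$ for odd $i$ and $g_i=\tau f_1$ for even $i$. A *$\tau$-chain* of $K$ is a sequence $w_1\preceq\dots\preceq w_k$ in $K$ that minimizes $\sum_{i=1}^k g_i(w_i)$.

Let $w_0$ and $w_{k+1}$ be the least and greatest elements of $K$. The intervals $[w_j,w_{j+1}]$, $0\le j\le k$, are the *gaps* of the chain. A gap is *ascending* if $j$ is odd and *descending* if $j$ is even.

By the choice of $k$, two consecutive members of $w_1,\dots,w_k$ coincide. We fix one such repeated element $e$ and call it the *pivot*. An element $x$ is *early for $e$* if $f_0(x)<f_0(e)$, and *late for $e$* if $f_1(x)<f_1(e)$.

**Theorem 4** (*Alternating chain theorem*). *Consider a $\tau$-chain of $K$ with pivot $e$.*

(i) *For every regular $\lambda$, some minimizer of $f_\lambda$ on $K$ lies in a gap.*

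(ii) *The pivot minimizes $f_\tau$ on $K$.*

(iii) *Let $p\preceq q$ lie in one gap. If the gap is ascending, it is impossible that $p$ is late and $q$ is early for $e$. If it is descending, it is impossible that $p$ is early and $q$ is late for $e$.*

**Proof.** (i) All values close enough to a regular value have the same minimizers, so we may assume $\lambda\ne\tau$. Say that position $i$ has *type* 0 or 1 according as $g_i$ is the multiple of $f_0$ or of $f_1$. The argument will use only that the types alternate. We may therefore interchange $f_0$ and $f_1$ if necessary, and assume $\tau<\lambda$.

Choose a minimizer $x$ of $f_\lambda$ on $K$ that is incomparable with $w_i$ for as few indices $i$ as possible. Suppose that there are such indices. They form a range $a\le i\le b$, with $w_i\preceq x$ for $i<a$ and $w_i\succeq x$ for $i>b$.

Any element of $[w_b,w_b\vee x]$ can replace $w_b$ in the chain, so $w_b$ minimizes $g_b$ on this interval. If $g_b(w_b)=g_b(w_b\vee x)$, then $w_b\sim w_b\vee x$, and submodularity shows that $x\wedge w_b$ minimizes $f_\lambda$. This element is comparable with $w_i$ for all $i<a$ and all $i\ge b$, contrary to the choice of $x$. Hence $w_b$ blocks $x$ for $g_b$. In the same way, $w_a$ blocks $x$ for $g_a$ in the lattice with the reverse order.

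*Case 1: Position $b$ has type* 0. Put $z=w_b$ and $o=x\wedge z$. For $a\le i\le b$, let
$$\Delta_i=g_i(w_i)-g_i(w_i\wedge x),\qquad \Delta_i'=g_i(w_i\vee o)-g_i(o).$$
Since $w_i\wedge o=w_i\wedge x$, submodularity gives $\Delta_i'\le\Delta_i$. Replacing $w_i$ by $w_i\wedge x$ for all $a\le i\le b$ produces another chain, so $\sum_i\Delta_i\le0$. The blocking property of $w_a$ gives $\Delta_a<0$. Thus
$$\sum_{i=a}^b\Delta_i'\le0\qquad\text{and}\qquad\Delta_a'<0. \tag{5}$$
By Lemma 2(i), position $a$ cannot have type 0. The positions therefore split into pairs $(a,a+1),\dots,(b-1,b)$, each with type 1 followed by type 0. Apply Lemma 2(ii) to each pair $(i,i+1)$, with $p=w_i\vee o$ and $q=w_{i+1}\vee o$. It gives $\Delta_i'+\Delta_{i+1}'\ge0$. By (5), equality holds for every pair. The equality statement of the lemma then gives $\Delta_a'=0$, contradicting (5).

*Case 2: Position $a$ has type* 0. This is Case 1 for the reverse order, which preserves submodularity and Condition H1.

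*Case 3: Both positions have type* 1. By Lemma 1, $f_1$ has a minimizer $y$ on $[w_a\wedge x,\,w_b\vee x]$ that is comparable with $x$. If $y\succeq x$, then $f_1(y\wedge w_b)<f_1(y)$ by (1). If $y\preceq x$, then dually $f_1(y\vee w_a)<f_1(y)$. Both are contradictions.

Hence $x$ is comparable with every $w_i$, and so lies in a gap.

(ii) and (iii). Let $p\preceq q$ lie in $[w_j,w_{j+1}]$. We claim that
$$g_{j+1}(p)+g_{j+2}(q)\ge f_\tau(e). \tag{6}$$
If the gap lies between the two chosen copies of $e$, then $p=q=e$ and equality holds. Otherwise, insert $p,q$ after $w_j$ and delete the two copies of $e$. The result is a chain of length $k$ in which every other member keeps the parity of its position. The deleted pair contributed $f_\tau(e)$, so optimality gives (6).

Taking $p=q$ shows that $f_\tau\ge f_\tau(e)$ on every gap, and (ii) follows from (i). Each configuration excluded in (iii) would violate (6). □

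We now turn the theorem into a search procedure. For an arbitrary chain in $K$, understood to include both ends of $K$, the *gaps* are again the intervals between consecutive members. A *grid* is a finite set $\Lambda\subset(0,1)$ of regular values that meets each of the open intervals into which the critical values divide $(0,1)$. A minimizer at a grid point is a minimizer on the closure of the open interval containing that point.

**Lemma 5.** *Let $K$ be an interval, and let $\tau<\tau'$ be points of a grid $\Lambda$. Put $R_1=[0,\tau)$, $R_2=(\tau,\tau')$ and $R_3=(\tau',1]$. There is a chain in $K$, with two of these three ranges assigned to each of its gaps, having the following property. For every regular $\lambda$, some minimizer of $f_\lambda$ on $K$ lies on the chain, or lies in a gap to which a range containing $\lambda$ is assigned.*

*It is obtained from a $\tau$-chain of $K$, a $\tau'$-chain of each gap of that chain, and at most three minimizations on each of the resulting gaps, at values in $\Lambda\cup\{0,1\}$.*

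**Proof.** Start with the union of the $\tau$-chain and the $\tau'$-chains. Let $e$ be the pivot of the $\tau$-chain and $K'$ one of its gaps. Let $e'$ be the pivot of the $\tau'$-chain of $K'$, and $K''$ one of the gaps of that chain. Say that $x\in K''$ *improves at $\lambda$* if
$$f_\lambda(x)<\min\{f_\lambda(e),f_\lambda(e')\}.$$
For regular $\lambda$, two applications of Theorem 4(i) place a minimizer of $f_\lambda$ on $K$ in some $K''$. If it does not improve at $\lambda$, then $e$ or $e'$ is a minimizer, and both are on the chain. So only improving elements need to be accounted for.

For $x\in K''$, consider the affine functions $D(\lambda)=f_\lambda(x)-f_\lambda(e)$ and $D'(\lambda)=f_\lambda(x)-f_\lambda(e')$. By Theorem 4(ii), $D(\tau)\ge0$ and $D'(\tau')\ge0$. Thus nothing improves at $\tau$ or $\tau'$, and the following statements hold.

(a) If $x$ improves somewhere in $R_1$, then it improves at $0$, that is, it is early for both pivots.

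(b) If $x$ improves somewhere in $R_3$, then it improves at $1$, that is, it is late for both pivots.

(c) If $x$ improves at some $\lambda\in R_2$, then it is late for $e$ and early for $e'$. Moreover, $f_\nu(e)=f_\nu(e')$ for a unique $\nu$, this $\nu$ lies in $R_2$, and $x$ improves at $\nu$.

To verify (c), note that $D$ is strictly decreasing and $D'$ is strictly increasing. They agree at a unique real $\nu$. Their common value is negative, because $D(\nu)\le D(\lambda)$ if $\nu\ge\lambda$, and $D'(\nu)\le D'(\lambda)$ otherwise. This forces $\tau<\nu<\tau'$. Testing at the intersection of two known lines is the device of Eisner and Severance [9].

Minimize $f_0$ and $f_1$ on $K''$. If the lines of $e$ and $e'$ cross at some $\nu\in R_2$, also compute a minimizer $y$ at the first grid point beyond $\nu$. This $y$ minimizes $f_\nu$ on $K''$ as well. By (a)–(c), these computations determine which of the three ranges admit an improving element. If one range does not, assign the other two to $K''$.

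Suppose that all three do. By Condition H1, $f_0$ and $f_1$ have comparable minimizers $y_0$ and $y_1$ on $K''$. The first is early for both pivots and the second is late for both. By Theorem 4(iii), $K'$ and $K''$ are both ascending if $y_0\preceq y_1$, and both descending if $y_1\preceq y_0$. The parity of the gap tells us which case holds.

Add $y$ to the chain, splitting $K''$ into a lower and an upper gap. By Lemma 1, for each regular $\lambda$ one of these contains a minimizer of $f_\lambda$ on $K''$. By (c), $y$ is late for $e$ and early for $e'$.

In the ascending case, Theorem 4(iii) shows that the lower gap contains nothing late for $e'$, and the upper gap contains nothing early for $e$. Assign $R_1,R_2$ to the lower gap and $R_2,R_3$ to the upper gap. In the descending case, the same argument justifies the opposite assignment. □

**Theorem 6.** *Let $\Lambda$ be a grid. A chain in $\mathscr L$ containing a minimizer of $f_\lambda$ for every $\lambda\in[0,1]$ can be constructed in at most $1+\log_{3/2}|\Lambda|$ rounds. In each round, every gap of the current chain undergoes at most one application of Lemma 5 or one minimization.*

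**Proof.** Each gap $K$ carries an *active set* $\Lambda_K\subseteq\Lambda$. We maintain that, for every $\lambda\in\Lambda$, some minimizer on $\mathscr L$ lies on the chain or in a gap $K$ with $\lambda\in\Lambda_K$. Initially the only gap is $\mathscr L$, with active set $\Lambda$. Gaps with a single element or an empty active set are ignored.

If $|\Lambda_K|=1$, add a minimizer on $K$ for that value to the chain, and give the resulting gaps empty active sets. Otherwise, choose $\tau<\tau'$ in $\Lambda_K$ so that each of $R_1,R_2,R_3$ contains at most $|\Lambda_K|/3$ active values. Apply Lemma 5, and give each new gap the values of $\Lambda_K$ in its two ranges. The invariant is preserved.

After $r$ rounds, every active set has at most $(2/3)^r|\Lambda|$ elements. When all are empty, the chain contains a minimizer for each grid point, and hence for each $\lambda\in[0,1]$. □

## 3. Minimal cuts and minimum cost flows

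Let $G(N,A)$ be a directed network with source $s$, sink $t$, $n$ nodes, $m$ arcs and no isolated nodes. A *source set* is a set $X$ with $s\in X\subseteq N\setminus\{t\}$. The set of arcs leaving it is denoted by $\delta(X)$.

The lattice of all source sets is too large for our purpose. Its intervals can force a node to the source side without connecting it to $s$, and this can destroy the ordering even when $G$ is a path. We use a smaller lattice, which goes back to Escalante [10].

A *minimal cut* is an inclusion-minimal set $C$ of arcs that meets every $s$–$t$ path. Let $S(C)$ be the set of nodes reachable from $s$ after $C$ is deleted, and $T(C)$ the set of nodes from which $t$ is then reachable. By minimality,
$$C=\delta(S(C))=\delta(N\setminus T(C)). \tag{7}$$
Order the minimal cuts by $C\preceq D$ if $S(C)\subseteq S(D)$.

For a source set $X$, let $R_X$ consist of the nodes that reach $t$ along a path outside $X$. Let $S_X$ consist of the nodes reached from $s$ along a path outside $R_X$, and put $\pi(X)=\delta(S_X)$. This is the path closure used by BGL, and part (i) below is essentially contained in [7, Lemmas 6–8].

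**Lemma 7.**

(i) *The set $\pi(X)$ is a minimal cut contained in $\delta(X)$. If $X\subseteq Y$, then $\pi(X)\preceq\pi(Y)$.*

(ii) *The minimal cuts form a lattice, on which cut capacity is submodular for all nonnegative arc capacities.*

(iii) *Let $C\preceq D$. If $S(C)\subseteq X\subseteq N\setminus T(D)$, then $\pi(X)\in[C,D]$. Conversely, every member of $[C,D]$ equals $\delta(X)$ for some $X$ with $S(C)\subseteq X\subseteq S(D)\subseteq N\setminus T(D)$.*

**Proof.** (i) An arc leaving $S_X$ has its head in $R_X$. Its tail is in $X$, since otherwise the tail would be in $R_X$ too. The arc lies on an $s$–$t$ path that runs first in $S_X$ and then in $R_X$, and this path uses no other arc of $\pi(X)$. So $\pi(X)$ is minimal and is contained in $\delta(X)$. Also, $S(\pi(X))=S_X$. Enlarging $X$ shrinks $R_X$ and enlarges $S_X$.

(ii) By (i) and (7), $\pi(S(C))=\pi(N\setminus T(C))=C$. Monotonicity of $\pi$ now shows that $\pi(S(C)\cap S(D))$ is the greatest lower bound of $C$ and $D$, and that $\pi(S(C)\cup S(D))$ is their least upper bound. The capacity of $\delta(X)$ is submodular in $X$, and passing to $\pi(X)$ only removes arcs. This proves submodularity.

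(iii) The first claim follows from the identities in (ii) and monotonicity. For the second, represent $E\in[C,D]$ by $X=S(E)$. □

Let $c_0$ and $c_1$ be positive rational capacity functions, and let $f_i(C)$ be the capacity of $C$ under $c_i$. The next lemma uses the standard duality between integer node potentials and circulations; see, e.g., [2].

**Lemma 8.** *Let $C\preceq D$, let $V=S(D)\setminus S(C)$ be nonempty, and let $m_V$ be the number of arcs with an end in $V$. For regular rational $\tau\in(0,1)$, a $\tau$-chain of $[C,D]$ can be found with two minimum cost flow computations on networks with $O(m_V)$ arcs, and $O(m_V)$ further operations. A minimizer of $f_\lambda$ on $[C,D]$ can be found with one maximum flow computation of the same size.*

**Proof.** Merge $S(C)$ into $s$ and $N\setminus S(D)$ into $t$. Arcs with no end in $V$ contribute the same amount to every cut and may be discarded.

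By Lemma 7, we may optimize over source sets between $S(C)$ and $S(D)$, or over chains of such sets, in place of minimal cuts. Applying $\pi$ to all members of a chain preserves their order. Since capacities are positive, every member $X$ of an optimal solution therefore has $\delta(X)=\pi(X)$. Its set $S(\delta(X))$ consists of the nodes reachable from $s$ within $X$. For a chain, one incremental search finds all these sets, as prefixes of an ordering of $V$. This proves the last assertion, and it remains to find an optimal chain of source sets.

Put $h=|V|+1$ and $k=2h$. Given $W_1\subseteq\dots\subseteq W_{2h}$, let $x(v)$ and $y(v)$ count the odd and the even indices $i$, respectively, with $v\in W_i$. The chains correspond bijectively to the integer solutions of
$$0\le x(v)\le y(v)\le h,\qquad y(v)-x(v)\le1\qquad(v\in V), \tag{8}$$
with $x(s)=y(s)=h$ and $x(t)=y(t)=0$. Up to a constant, the objective is
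$$\sum_{(u,v)}\Big[(1-\tau)\,c_0(u,v)\,\big(x(u)-x(v)\big)^++\tau\,c_1(u,v)\,\big(y(u)-y(v)\big)^+\Big]. \tag{9}$$

Regard $(x,y)$ as one potential $P$ on two copies of the network that share $s$ and $t$, normalized by $P(t)=0$. The constraints (8), together with $P(s)-P(t)=h$, are $O(|V|)$ inequalities of the form $P(i)-P(j)\le\gamma$, with $\gamma\in\{0,1,h,-h\}$. Replace each by a penalty $M(P(i)-P(j)-\gamma)^+$, where $M$ exceeds $h$ times the sum of the coefficients in (9). An integer minimizer then violates no constraint. The problem has become
$$\min_P\ \sum_{a=(i,j)}u_a\big(P(i)-P(j)-\gamma_a\big)^+ .$$
Up to sign, this is the linear programming dual of the minimum cost circulation problem with capacities $u_a$ and costs $\gamma_a$. It has $O(m_V)$ arcs, since every node of $V$ has an entering arc.

Compute an optimal circulation. Add a root to its residual network, joined to every node by an arc of cost zero. By complementary slackness, the negatives of the distances from the root form an optimal potential, and they are integers. To find the distances, send one unit from the root to every node at minimum cost, giving each arc a capacity equal to the number of nodes. Every arc used by this flow is tight for the distances, and every node is reachable along such arcs. A search along them yields the distances. □

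## 4. Computing an ordered selection of minimum cuts

An *affine parametric network* has capacities $c_\lambda=(1-\lambda)c_0+\lambda c_1$ for $0\le\lambda\le1$. We assume that $c_0$ and $c_1$ take integer values in $[0,U]$, where $U\ge2$. Its minimum cut value $\kappa(\lambda)$ is concave and piecewise affine. A *totally ordered selection* chooses the source set of a minimum cut for each $\lambda$, so that the chosen sets form a chain under inclusion.

**Condition H2.** *Let $S\ni s$ and $T\ni t$ be any disjoint node sets such that every node of $S$ is reachable from $s$ within $S$, and every node of $T$ reaches $t$ within $T$. Then the network obtained by merging $S$ into $s$ and $T$ into $t$ has a totally ordered selection of minimum cuts.*

**Theorem 9.** *There is a deterministic algorithm that, given an affine parametric network satisfying Condition H2, computes*

(i) *all breakpoints and affine pieces of $\kappa$, and*

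(ii) *an ordering of the nodes and, for each piece, a prefix of this ordering that is the source set of a minimum cut throughout the piece.*

*It uses $O(\log(mU))$ minimum cost flow computations on networks with $O(m)$ arcs and integer data bounded by $(mU)^{O(1)}$, and $O(m\log^2(mU))$ further arithmetic operations. Its running time is $m^{1+o(1)}\log^{O(1)}U$.*

**Proof.** Delete the arcs whose capacity is identically zero. This preserves Condition H2, and the remaining capacities are positive for $0<\lambda<1$. We may assume that $t$ is reachable from $s$.

Let $\mathscr L$ be the lattice of minimal cuts. Its ends are $\pi(\{s\})$ and $\pi(N\setminus\{t\})$. Given an interval $[C,D]$, apply Condition H2 with $S=S(C)$ and $T=T(D)$. By Lemma 7, $\pi$ maps the resulting selection to a totally ordered selection of minimizers on $[C,D]$. So Condition H1 holds.

Every critical value is a fraction with denominator at most $B=2mU$, and distinct fractions of this kind differ by at least $1/B^2$. Let $Q$ be the power of two with $2B^2<Q\le4B^2$, and put
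$$\Lambda=\{j/Q:\ 0<j<Q,\ j\text{ odd}\},\qquad \eta=1/(2Q).$$
The points of $\Lambda$ are regular, as are all points of $(0,\eta]$ and $[1-\eta,1)$. After $[\eta,1-\eta]$ is rescaled to $[0,1]$, the assumptions of Section 2 hold and $\Lambda$ is a grid.

Theorem 6 now gives, in $O(\log(mU))$ rounds, a chain containing a minimum cut for each $\lambda\in[\eta,1-\eta]$. The cuts for $\eta$ and $1-\eta$ remain minimum on $[0,\eta]$ and $[1-\eta,1]$, respectively. The chain has at most $n$ distinct members, and $\kappa$ is the lower envelope of their capacity lines. Computing this envelope takes $O(n\log n)$ operations.

It remains to bound the cost of a round. Store the sets $S(C)$, for $C$ in the chain, as prefixes of one ordering of the nodes. The sets $V=S(D)\setminus S(C)$ of different gaps are disjoint, so $\sum m_V\le2m$, much as in the contraction schemes of [4,16].

By Lemma 5, a round has a constant number of stages, each of which finds a $\tau$-chain or a minimizer in every gap concerned. By Lemma 8, and by taking disjoint unions over the gaps, each stage needs at most two minimum cost flow computations with $O(m)$ arcs. All parameter values used are multiples of $\eta$ on the original scale, so clearing denominators leaves data bounded by $(mU)^{O(1)}$.

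The capacity lines of the new cuts in a gap $[C,D]$ are obtained from the line of $C$ by scanning the arcs incident to $V$. After $r$ rounds, each active set is a union of at most $r+1$ runs of consecutive grid points, and it is stored in that form. Round $r$ thus requires $O(m+nr)$ further operations.

Finally, by [6, Theorem 1.1], a minimum cost flow on $m$ arcs, with integer capacities and demands bounded by $U'$ and integer costs bounded by $C'$, can be computed deterministically in time $m^{1+o(1)}\log U'\log C'$. □

We next show what happens without heredity. The *Orthogonal Vectors problem* asks whether two lists of $r$ vectors in $\{0,1\}^d$ contain an orthogonal pair, one vector from each list. The *Orthogonal Vectors Hypothesis* states that, for every $\varepsilon>0$, no bounded-error algorithm solves it in time $r^{2-\varepsilon}d^{O(1)}$. It follows from SETH for randomized algorithms [19].

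**Theorem 10.** *Assume the Orthogonal Vectors Hypothesis, and let $\varepsilon>0$. No bounded-error algorithm computes the breakpoints and pieces of $\kappa$ in time $O(m^{2-\varepsilon})$ on all affine parametric networks that have $U=O(m^3)$ and a totally ordered selection of minimum cuts.*

**Proof.** We may assume $\varepsilon<1$. Let the lists be $a_1,\dots,a_r$ and $b_1,\dots,b_r$, and assume that no $b_l$ is zero. Let $\rho_j$ count the indices $l$ for which $b_l$ is not orthogonal to $a_j$. Call $j$ *deficient* if $\rho_j<r$. We must decide whether a deficient index exists.

Use the parameter $z=(r+1)\lambda$. Put $M=4r^2$ and
$$\alpha_j(z)=M+2r+4r(z-j),\qquad \beta_j(z)=M+2r-4r(z-j).$$
These are positive for $0\le z\le r+1$. Form a network $H$ with source $s'$, sink $t$, nodes $u_j,v_j,q_j$ for $1\le j\le r$, and nodes $p_i$ for $1\le i\le d$. Its arcs are:

- $(s',u_j)$, $(u_j,v_j)$ and $(v_j,t)$, with capacities $\alpha_j$, $\beta_j$ and $M$, respectively;
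- $(v_j,p_i)$ if $a_j(i)=1$, and $(p_i,q_l)$ if $b_l(i)=1$, each with capacity $2r$;
- $(q_l,t)$, with capacity $2$.

The last two groups are a familiar way of counting by a flow; compare [1,13].

The most that can reach $v_j$ is $\min\{\alpha_j,\beta_j\}=M+2r-4r|z-j|$. Let $R(z)$ be the sum of these quantities. Only an index with $|z-j|<1/2$ receives more than $M$, and there is at most one such index. Up to $2\rho_j$ units of its surplus can be sent through the nodes $q_l$. Hence $H$ has maximum flow value $R(z)$, unless $4r|z-j|<2(r-\rho_j)$ for some $j$.

In the exceptional case, $j$ is deficient, and the flow just described has value
$$\sum_{i<j}\beta_i(z)+M+2\rho_j+\sum_{i>j}\alpha_i(z).$$
This is the capacity of the source set $X_j$ consisting of $s',u_1,\dots,u_j,v_j$ and all nodes other than $t$ reachable from $v_j$. So $X_j$ is then a minimum cut of $H$.

Obtain $G$ by adding a path of $r+1$ arcs from a new source $s$ to $s'$, with capacities
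$$\sum_{j\le k}\beta_j(z)+\sum_{j>k}\alpha_j(z)-1,\qquad k=0,\dots,r.$$
The least of these is $R(z)-1$. The network $G$ has $O(rd)$ arcs and $U=O(r^3)$. Its minimum cut value at $z=j$ is less than $R(j)-1$ exactly when $j$ is deficient.

For every $z$, some minimum cut of $G$ has as its source set either a proper prefix of the path, or the whole path together with $X_j$ for a deficient $j$. If at most one index is deficient, these sets form a chain, and $G$ has a totally ordered selection.

To reach this case we subsample, in the manner of [18]. For each $i=0,\dots,\lceil\log_2r\rceil$, keep each $a_j$ independently with probability $2^{-i}$, and replace the others by the all-ones vector. If there were $\ell\ge1$ deficient indices, then for the $i$ with $\ell\le2^i<2\ell$, exactly one remains with probability at least $1/6$.

Run the supposed algorithm on each resulting network, stopping it at its time limit. If its output indicates deficient indices, check one of them directly in time $O(rd)$. This procedure never accepts a negative instance, and after a constant number of repetitions it accepts a positive instance with probability at least $2/3$. Its time is $O((rd)^{2-\varepsilon}\log r)$, contrary to the hypothesis. □

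We close with some cases in which Condition H2 is easily verified.

**Corollary 11.** *Suppose that an affine parametric network has a totally ordered selection of minimum cuts for the capacities $c_\lambda+b$, for every constant vector $b\ge0$ on its arcs. Then the conclusion of Theorem 9 holds.*

**Proof.** Given $S$ and $T$ as in Condition H2, add $mU+1$ to every arc with both ends in $S$ or both ends in $T$. The cut $\delta(S)$ uses none of these arcs, so no minimum cut does. By the reachability assumptions, a source set avoids cutting these arcs exactly when it contains $S$ and is disjoint from $T$. The minimum cuts are therefore those of the merged network, and Condition H2 holds. □

BGL consider classes $\mathscr F(A_v,A_v^+,A_v^-)$ of positive capacity functions, where $A_v^+,A_v^-\subseteq A_v\subseteq A$. Capacities outside $A_v$ are constant, those within $A_v^+$ move together, and those within $A_v^-$ move together in the opposite direction. By [7, Theorem 12], every member of such a class has a totally ordered selection exactly when the class satisfies their Condition II, which concerns pairs of parallel arcs.

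**Corollary 12.** *The conclusion of Theorem 9 holds for every affine parametric network in a class $\mathscr F(A_v,A_v^+,A_v^-)$ that satisfies Condition II of [7].*

**Proof.** The class is closed under adding nonnegative constants, so Corollary 11 applies. □

This covers the AUK model, also with an affine capacity on its center node. It covers arbitrary affine changes along an $s$–$t$ path with no two parallel arcs [7, Corollary 15]. BGL point out that testing whether two arcs are parallel is NP-hard, but our algorithm never makes such a test.

In the next example, capacities at the source and at the sink increase together. The ordering comes from the size of the fixed capacities.

**Corollary 13.** *Let $N_1$ and $N_2$ be disjoint sets of nonterminal nodes of an affine parametric network. Suppose that arcs $(s,v)$ for $v\in N_1$ and $(v,t)$ for $v\in N_2$ have slope $1$, and that all other capacities are constant. Suppose also that each node of $N_1$ is joined to each node of $N_2$ by an arc of capacity at least $1$, in either direction. Then the conclusion of Theorem 9 holds.*

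**Proof.** Write $F_\lambda(X)$ for the capacity of $\delta(X)$. Let $X$ and $Y$ be the least source sets of minimum cuts at $\lambda$ and $\mu$, where $\lambda<\mu$. Put $p=|(Y\setminus X)\cap N_1|$ and $q=|(X\setminus Y)\cap N_2|$. The arcs between $X\setminus Y$ and $Y\setminus X$ have a constant total capacity $J\ge pq\ge\min\{p,q\}$. Counting arcs, and using $\mu-\lambda\le1$,
$$F_\lambda(X\cap Y)+F_\mu(X\cup Y)\le F_\lambda(X)+F_\mu(Y)+q-J,$$
$$F_\lambda(X\cup Y)+F_\mu(X\cap Y)\le F_\lambda(X)+F_\mu(Y)+p-J.$$
Hence $X\cap Y$ gives a minimum cut at $\lambda$ or at $\mu$, and so $X\subseteq Y$ or $Y\subseteq X$. The hypotheses survive the addition of nonnegative constants, and Corollary 11 applies. □

Some restriction on the form of the capacity functions is unavoidable. On a path with arbitrary positive capacity functions given by an oracle, the cuts are hereditarily ordered, yet $k$ parameter values can require $km$ evaluations. The bound in Theorem 9 is weakly polynomial, and we do not know whether the number of flow computations can be made polylogarithmic in $m$ alone.
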